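# Chasing Unions of Convex Sets in High Dimensional Space: Online Clustering of Incomplete Data

Claude

*Autonomous unpublished manuscript*

We say that $k$ moving balls *chase* a sequence of lines if each line, when it arrives, meets one of the balls. We give a deterministic online algorithm that chases lines in $\mathbb R^d$ with $k$ balls of radius $(1+\varepsilon)r$. Its centers travel at most a constant times as far as those of the best offline solution of radius $r$. The constant depends on $k$ and $\varepsilon$ but not on $d$, and the same holds for flats of any fixed dimension.

This follows from a general theorem on non-convex sets. Unions of convex sets cannot be chased with any finite competitive ratio, even when each request is a union of two intervals. We prove that unions of $k$ convex sets can be chased once the online player may $\varepsilon$-expand them. The ratio depends on the intrinsic dimension of the sets and not on the ambient space. The zero-dimensional case contains the recent theorem that the generalized $k$-server problem is competitive on all metric spaces.

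## 1. INTRODUCTION

Suppose that lines in $\mathbb R^d$ are revealed one at a time, and that $k$ balls must move so that each new line meets one of them. The cost is the total distance traveled by the centers. An online algorithm is *$c$-competitive* if its cost is at most $c$ times that of the best offline solution with the same starting positions. We show that an arbitrarily small increase in the radius gives a competitive ratio independent of $d$, for every $k$.

The question comes from the geometric treatment of incomplete data in [Gao et al. 2008; 2010]. A record with $\Delta$ unknown degrees of freedom is a $\Delta$-dimensional flat, and it is imputed from a ball that meets it. When records arrive over time from sources that drift, the balls have to move, and their total movement measures the stability of the clustering.

Gao et al. [2010] solved the static problem approximately for lines and $k\le3$. They showed that "crosses", which violate Helly's theorem, obey it after a slight rescaling, and they asked what else this principle can do. We show that it also removes the obstacle to competitive online algorithms.

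**Algorithmic results.** A request is a flat $F_t$ together with a radius $r_t\ge0$. The offline solution must have a center within distance $r_t$ of $F_t$ at time $t$. Let $\mathrm{OPT}$ be its least total movement.

THEOREM 1.1. *For all $k\ge1$, $\Delta\ge0$ and $\varepsilon>0$ there is a constant $c=c(k,\Delta,\varepsilon)$ with the following property. For every $d$, there is a deterministic online algorithm with $k$ centers which, given flats $F_t\subseteq\mathbb R^d$ of dimension at most $\Delta$, has a center within distance $(1+\varepsilon)r_t$ of $F_t$ at each time $t$, and moves at most $c\cdot\mathrm{OPT}$ in total.*

The radii may vary arbitrarily, and when they are zero there is no slack at all. The constant comes from repeated use of Ramsey's theorem and is enormous. We bound movement only and make no claim about running time. Some dependence on $\Delta$ is necessary already for one center [Friedman and Linial 1993].

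**A chasing theorem for "crosses".** Let $X_1,\dots,X_k$ be real normed spaces and let $X=X_1\times\dots\times X_k$. The cost of a move in $X$ is the sum of its lengths in the $k$ coordinates. Write $B(p,u)$ for the closed ball with center $p$ and radius $u$.

A *basic set* in $X_i$ is either $X_i$ itself or a set $D+B(0,u)$, where $D$ is a nonempty convex set of dimension at most $\Delta$. We allow any $u\ge0$ if $X_i$ is a Hilbert space, and require $u=0$ otherwise. An *arm* is a product $C_1\times\dots\times C_k$ of basic sets. A *cross* is a nonempty union of at most $k$ arms. The planar crosses $(I\times\mathbb R)\cup(\mathbb R\times J)$ of [Gao et al. 2010], with $I,J$ intervals, are an example.

The *$\varepsilon$-expansion* of a convex set is
$$C^\varepsilon=C+\varepsilon(C-C).$$
Expansion leaves a flat unchanged and multiplies the radius of a ball by $1+2\varepsilon$. A cross is expanded arm by arm.

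THEOREM 1.2. *For all $k\ge1$, $\Delta\ge0$ and $\varepsilon>0$ there is a constant $c=c(k,\Delta,\varepsilon)$ with the following property. For all spaces $X_1,\dots,X_k$ and every $x_0\in X$, there is a deterministic online algorithm which, given closed crosses $S_1,S_2,\dots$, moves from $x_0$ through points $x_t\in S_t^\varepsilon$. Its cost is at most $c$ times that of any path from $x_0$ through points $y_t\in S_t$.*

Theorem 1.1 is the case of the arms $\{x:x_i\in F_t+B(0,r_t)\}$, with expansion $\varepsilon/2$. We note three other cases.

- With $\Delta=d$, unions of $k$ arbitrary closed convex sets in $\mathbb R^d$ can be chased after expansion. Likewise, $k$ servers can chase arbitrary convex bodies. Neither fatness nor extra servers are needed.
- For flats, the theorem is exact. It holds in every normed space, and each server may have its own space and its own weight.
- With $\Delta=0$ we recover the generalized $k$-server theorem. Embed each metric space isometrically in a normed space, and move a real server only when its virtual copy serves a request.

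The expansion cannot be omitted.

LEMMA 1.3. *For planar crosses and $0<\varepsilon\le1/4$, the constant in Theorem 1.2 is at least $1/(32\varepsilon)$.*

We also obtain online $k$-median ($p=1$) and $k$-means ($p=2$) clustering of flats, with no slack.

COROLLARY 1.4. *Let $p\ge1$. Suppose that request $t$ is a flat $F_t\subseteq\mathbb R^d$ of dimension at most $\Delta$ with a weight $w_t\ge0$, and that a solution pays its movement plus $\sum_t w_t\min_i\operatorname{dist}(x_{t,i},F_t)^p$. There is a randomized online algorithm whose competitive ratio, against an oblivious adversary, depends only on $k$, $\Delta$ and $p$.*

**Our contribution.** The paper gives (i) a competitive algorithm for unions of convex sets under an arbitrarily small expansion, where none exists without it, and (ii) a ratio governed by intrinsic dimension, which makes the result apply to incomplete data in high dimension.

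**Related work.** Convex body chasing was introduced by Friedman and Linial [1993]. One server was shown to be competitive in $\mathbb R^d$ by Bubeck et al. [2019], and ratio $O(d)$ was obtained in [Argue et al. 2021; Sellke 2020]. For one server, dimension-free ratios are known for lines [Friedman and Linial 1993; Bienkowski et al. 2019] and for requests of low dimension [Argue et al. 2020].

Bubeck et al. [2021] proved that no finite ratio is possible for two servers chasing planar convex sets, or for one server chasing unions of two intervals, even with randomization. Their positive results concern the real line and cost functions that grow away from a single point. These include $k$-median and $k$-means of complete data; see also [Coester et al. 2026].

Chasing crosses of width zero is the generalized $k$-server problem of Koutsoupias and Taylor [2004]. The case $k=2$ was solved in [Sitters and Stougie 2006; Sitters 2014], and three weighted servers were handled in [Faghfoor Maghrebi and Zhang 2026]. Two recent preprints settle all $k$ [arXiv:2612.37671; arXiv:2612.40044]. In that problem a request offers each server a single point.

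On the static side, Langberg and Schulman [2009] introduced affine-invariant expansions of convex sets and proved a Helly-type theorem for unions of fat convex sets.

**Comparison with earlier techniques.** Several of our ingredients have precedents. Trying finitely many online algorithms under cost budgets goes back to Fiat et al. [1994]. Changing scale while distinguishing long and short directions is used by Bubeck et al. [2019]. Faghfoor Maghrebi and Zhang [2026] splice together offline solutions that each miss some requests. The norm decrement in Lemma 4.1 is in the spirit of coreset arguments [Bădoiu et al. 2002]. Our main step is to compete against families of moving *convex sets*, indexed so that Ramsey's theorem applies, and to induct on their local dimension. The proof uses no earlier online algorithm.

**Organization.** Section 2 sets up the induction and derives Theorem 1.2 from it. Section 3 contains the geometric and combinatorial lemmas, and Section 4 the algorithm. Lemmas 1.3 and 3.1 are proved in Appendix A, and Corollary 1.4 in Appendix B.

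## 2. PRELIMINARIES AND HIGH-LEVEL DESCRIPTION OF ALGORITHM

From now on $X$ carries the norm $\|x\|=\max_i\|x_i\|$. This changes costs by a factor of at most $k$. To *serve* $S$ is to visit a point of $S^\varepsilon$. Algorithms may make extra moves between requests, since omitting these only lowers the cost.

Put $L=k(\Delta+1)$. Fix $\gamma\in(0,1]$ with $(1+2\gamma)^{2L+1}\le1+2\varepsilon$, and put $\eta=\gamma/20$. Write $C^+=C^\gamma$, and write $C^{(e)}$ for the result of $e$ such expansions. Expansions of basic sets are basic. Since $(C^\alpha)^\beta=C^{\alpha+\beta+2\alpha\beta}$, we have $C^{(2L+1)}\subseteq C^\varepsilon$.

Constants, including those in $O(\cdot)$, may depend on $k,\Delta,\varepsilon$ and on the numerical parameters of the statement being proved. They never depend on the spaces, the requests, or the cells and gauges defined below.

We use Ramsey's theorem [Ramsey 1930]: for all $s,n,c$ and all sufficiently large $m$, every coloring of the $s$-subsets of $[m]$ with $c$ colors has an $n$-subset whose $s$-subsets all have the same color.

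### 2.1 Gauges

A *word* is a nonempty finite sequence of crosses. A *gauge* is a function $f$ from words to $[0,\infty]$ such that
$$f(S_1,\dots,S_n)\ge f(S_1,\dots,S_t)+f(S_t,\dots,S_n)\qquad(1\le t\le n).$$
The offline cost with a free starting point is an example. A gauge does not increase on passing to a contiguous subword. Sums and positive multiples of gauges are gauges.

A *cell* is a pair $Z=(q,r)$ with $q\in X$ and $r>0$. Write $(q',r')\preceq(q,r)$ if $r'+2\|q'-q\|\le r$. This relation is transitive. A gauge $f$ is *$c$-cheap in $(q,r)$* if some online algorithm starting at $q$ serves every word with $f<r$ at cost at most $cr$.

To *run out* such a gauge, start this algorithm at the current request and continue while the word read has $f<r$. When a request makes $f\ge r$, return to $q$ and leave that request *pending*. It becomes the first request of the next procedure. Running out costs at most $2cr$. If it terminates, then the word read, including the pending request, has $f\ge r$.

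LEMMA 2.1. *Let $f_j$ be $c$-cheap in $(q_j,r_j)\preceq(q,r)$ for $j=1,\dots,n$. Suppose that $f$ is a gauge and that every word with $f<\delta r$ has $f_j<r_j$ for some $j$. Then $f$ is $n(2c+1)(1+1/\delta)$-cheap in $(q,r)$.*

PROOF. In each round, run out $f_1,\dots,f_n$ in turn, traveling from $q$ to $q_j$ and back. A round costs at most $n(2c+1)r$. A completed round reads a word with $f\ge\delta r$, and consecutive rounds share one request. So fewer than $1/\delta$ rounds are completed on an input with $f<r$. □

In particular, taking $f_1=f/\delta$, it suffices to serve the words with $f<\delta r$ at cost $O(r)$ in order to show that $f$ is $O(1)$-cheap.

### 2.2 Teams

A *body* is a product $K=K_1\times\dots\times K_k$ of nonempty convex sets $K_i\subseteq X_i$. A *track* for a word is a sequence of bodies $K(t)$, one for each request.

Let $1\le s\le\kappa$. A *team* of *size* $m$, *shape* $(s,\kappa)$ and *depth* $e$ is a family of tracks $K_J$, indexed by the $s$-subsets $J\subseteq[m]$, with the following property:

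> For every $t$, every $\kappa$-subset of $[m]$ contains a $J$ such that $K_J(t)$ lies in an arm of $S_t^{(e)}$.

Its *length* is $\sum_t\max_J d_H(K_J(t),K_J(t+1))$, where $d_H$ is the Hausdorff distance. For example, $m$ copies of an offline path form a team of shape $(1,1)$ and depth $0$.

Restricting to a subset of $[m]$ gives a *subteam*. A team of depth $e$ also has every greater depth. Expanding all bodies of a team $P$ gives a team $P^+$ of depth $e+1$ and at most three times the length. Hence:

$$\text{along a track, }\operatorname{dist}(q_i,K_i(t)^+)\text{ varies by at most three times the length of the team.}\tag{1}$$

Let $a\in\{0,\dots,\Delta+1\}^k$ and $|a|=\sum_i a_i$. Coordinate $i$ is *live* if $a_i\le\Delta$. A body $K$ *has rank $a$ in the cell $(q,r)$* if the following holds for each $i$.

- If $i$ is live, then $\gamma(K_i-K_i)\supseteq U\cap B\big(0,\,r+2\operatorname{dist}(q_i,K_i)\big)$ for some linear subspace $U$ of dimension $a_i$.
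- Otherwise, $K_i\supseteq B(q_i,r)$.

This property persists when $K$ is enlarged, and when the cell is replaced by a smaller one in the order $\preceq$. Every body has rank $0$.

Fix a shape and a cell $Z=(q,r)$. Let $N_a(m;Z)$ be the least length of a team of size $m$ and depth $2|a|$ whose bodies all have rank $a$ in $Z$ and satisfy $\operatorname{dist}(q,K^+)\le r/m$.

Here and below, "least length" means the infimum, which is $\infty$ if there is no such team. It is a function of the word. It is a gauge, because a qualifying team restricts to one for each contiguous subword. Note that $N_a(m;Z)$ is nondecreasing in $m$.

PROPOSITION 2.2. *For every rank $a$ and every shape there is a constant $m$ such that $N_a(m;Z)$ is $m$-cheap in $Z$ for every cell $Z$.*

If this holds for $m$, it holds for every larger value. We enlarge constants in this way without further comment.

PROOF. **(of Theorem 1.2)** Take $m$ from Proposition 2.2 for rank $0$ and shape $(1,1)$. Wait for the first request that does not contain $x_0$, and let $R_0\in(0,\mathrm{OPT}]$ be its distance from $x_0$. Run out $N_0(m;(x_0,R))$ for $R=R_0,2R_0,4R_0,\dots$. If $R>m\cdot\mathrm{OPT}$, then $m$ copies of a nearly optimal path show that this gauge stays below $R$. So the last value of $R$ is at most $2m\cdot\mathrm{OPT}$, and the total cost is at most $8m^2\cdot\mathrm{OPT}$. □

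### 2.3 Overview

We prove Proposition 2.2 by downward induction on $|a|$. The algorithm keeps a position $q$ and a scale $r$. It doubles $r$ when no short team is nearby, and halves $r$ when the short teams agree on a location. When they disagree, it must try several locations recursively, which loses a constant factor. The difficulty is to prevent this loss from recurring at unboundedly many scales.

Each disagreement leaves behind a *witness*: a short team that stays away from the location being tried. After many disagreements there are many witnesses at rapidly decreasing distances. Every request has an arm that contains bodies from two of them, and hence their convex hull. This hull is long in a new direction, and its expansion extends past $q$ in that direction. The hulls therefore form a team of higher rank. If they pass near $q$, the induction hypothesis applies. If not, they form a witness of higher rank. The rank is bounded, so the recursion has bounded depth.

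## 3. MERGING TEAMS

The first lemma is our only use of the bound on the dimension.

LEMMA 3.1. *Let $C\subseteq X_i$ be a basic set and let $\rho>0$.*

*(i) If $C-C\supseteq U\cap B(0,\rho)$ for a subspace $U$ of dimension $\Delta+1$, then $C-C\supseteq B(0,\rho)$.*

*(ii) If $C$ contains more than $(4\theta+3)^\Delta$ points with pairwise distances in $(\rho,\theta\rho]$, then $C-C\supseteq B(0,\rho/2)$. If moreover $X_i$ is not a Hilbert space, then $C=X_i$.*

The *hull* of several bodies is obtained by taking the convex hull in each coordinate. Let $P_1,\dots,P_M$ be teams for the same word, each of size $M$, shape $(s,\kappa)$ and depth $e$. Their *$h$-fold merge* is indexed by the $(h+s)$-subsets of $[M]$. If such a subset consists of its $h$ smallest elements $l_1,\dots,l_h$ and a remainder $J$, then its body at time $t$ is the hull of the bodies indexed by $J$ in $P_{l_1},\dots,P_{l_h}$.

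LEMMA 3.2. *The merge is a team of size $M$, depth $e$ and shape $(s+h,\kappa')$, where $\kappa'$ depends only on $k,s,\kappa,h$. Its length is at most the sum of the lengths of the $P_l$.*

PROOF. The Hausdorff distance between two hulls is at most the largest distance between corresponding constituents. This gives the length bound.

Fix $t$ and a $\kappa'$-subset of $[M]$. Let $I$ consist of its $k(h-1)+1$ smallest elements. Color each $s$-subset $J$ of the remainder by the set of those $l\in I$ for which body $J$ of $P_l$ lies in an arm of $S_t^{(e)}$. For large $\kappa'$ there is a monochromatic $\kappa$-subset. Since each $P_l$ is a team, its color is all of $I$. For any $J$ in this subset, $h$ of the $|I|$ bodies lie in the same arm, and so does their hull. □

LEMMA 3.3. *Let $K$ have rank $a$ in $(q,r)$, and suppose that $\operatorname{dist}(q_i,K_i^+)>r$. Let $K'$ be a body with $\operatorname{dist}(q,K'^+)\le\eta r$, and let $H$ be the hull of $K^+$ and $K'^+$. Obtain $H^*$ from $H$ by adding $B(0,3\eta r)$ to $H_i$ if $a_i=\Delta$, and put $H^*=H$ otherwise.*

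*Then $i$ is live, and $H^*$ has rank $a+\mathbf e_i$ in $(q,\eta r)$, where $\mathbf e_i$ is the $i$-th unit vector. Moreover, $H^*\subseteq A^+$ for every arm $A\supseteq H$.*

PROOF. Coordinate $i$ is live because $q_i\notin K_i$. Let $U$ be the subspace in its rank condition. Choose $y_0\in K_i$ with $\|y_0-q_i\|\le\operatorname{dist}(q_i,K_i)+r/2$, and let $y$ be a point of $y_0+U$ nearest to $q_i$. Then $\|y-y_0\|\le2\operatorname{dist}(q_i,K_i)+r$, so $y\in K_i^+$. Thus $g:=\|y-q_i\|>r$.

Choose $y'\in K_i'^+$ with $\|y'-q_i\|\le r/3$, and put $v=y-y'$. Then $\|v\|\le4g/3$ and $\operatorname{dist}(v,U)\ge2g/3$.

Let $x=u+\theta v$ with $u\in U$ and $\|x\|\le r/6$. From $\|x\|\ge2g|\theta|/3$ we get $|\theta|\le1/4$ and $\|\theta v\|\le2\|x\|$. Hence $\|u\|\le r/2$. The symmetric convex set $H_i-H_i$ contains $v$ and $U\cap B(0,r)$, so it contains $x=\frac12(2u)+\frac12(2\theta v)$. Therefore
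$$H_i-H_i\supseteq(U+\mathbb Rv)\cap B(0,r/6),$$
and $U+\mathbb Rv$ has dimension $a_i+1$.

We have $\gamma r/6\ge3\eta r$ and $\operatorname{dist}(q_i,H_i)\le\eta r$. If $a_i<\Delta$, this proves the new rank condition in coordinate $i$. If $a_i=\Delta$, then $H_i^*\supseteq B(q_i,\eta r)$. In that case Lemma 3.1(i) shows that every basic set $C\supseteq H_i$ has $C^+\supseteq H_i^*$. The other coordinates keep their rank conditions because $H\supseteq K$. □

In high dimension a ball has no small net. The next lemma takes the place of one.

LEMMA 3.4. *Let $M\ge s$, and let $m$ be large in terms of $M$ and $s$. For every collection of maps from the $s$-subsets of $[m]$ to a metric space, and every $\rho>0$, one of the following holds.*

*(a) There is a set $Y$ of at most $M\binom Ms$ values of the maps such that every map, restricted to some $M$-subset of $[m]$, has all its values within $\rho$ of a single point of $Y$.*

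*(b) There are $M$ restrictions of maps to $M$-subsets of $[m]$ such that values of different restrictions are more than $\rho$ apart.*

PROOF. Build the restrictions in (b) one at a time, and let $Y$ be the set of their values so far. If $Y$ does not satisfy (a), take a map for which it fails. Color each $s$-subset by a point of $Y$ within $\rho$ of its value, or by "none" if there is no such point. There is a monochromatic $M$-subset, and its color must be "none". This gives the next restriction. □

## 4. CHASING CROSSES

Fix a rank $a$. Assume Proposition 2.2 for all ranks $a'$ with $|a'|>|a|$ and for all shapes. This assumption is vacuous when $|a|=L$.

### 4.1 Finding candidate locations

We first treat teams whose bodies contain a small ball, at an unknown place, in one coordinate.

Let $i$ be live, and obtain $a^i$ from $a$ by replacing $a_i$ with $\Delta+1$. Take a cell $Z=(q,R)$, an integer $j\ge0$, and $\rho>0$ with $j\rho^2/4\le R^2$. For a given shape, let $T_i(m,j)$ be the least length of a team of size $m$ and depth $2|a^i|$ with these properties.

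- **(T1)** In every coordinate $l\ne i$, all bodies satisfy the condition for rank $a$ in $Z$, and $\operatorname{dist}(q_l,K_l^+)\le R/m$.
- **(T2)** Each track has a *mark* $p\in X_i$ such that $\|p-q_i\|^2\le j\rho^2/4$ and $B(p,\rho)\subseteq K_i(t)$ for all $t$.

This gauge is nondecreasing in $m$.

LEMMA 4.1. *Suppose that $j=0$ or that $X_i$ is a Hilbert space. For every shape there is a constant $m$, independent of $Z$ and $\rho$, such that $T_i(m,j)$ is $m$-cheap in $Z$.*

PROOF. For $y\in B(q_i,R)$, define a gauge $T^y(m)$ in the same way, with (T2) replaced by the requirement that $y\in K_i(t)$ for all tracks and all $t$. We first show that $T^y(m)$ is $O(1)$-cheap for a large constant $m$.

From each request, delete the arms with $y\notin C_i^{(2|a^i|)}$, and replace $C_i$ by $X_i$ in the others. Some arm remains, because at each time some body of the team lies in an expanded arm. Replacing every $K_i$ by $X_i$ shows that the new word has $N_{a^i}(m;Z)<R$ whenever the old word has $T^y(m)<R$. Run the algorithm given by the induction hypothesis on the new word, and overwrite its $i$-th coordinate with $y$. This serves the old word at cost $O(R)$.

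Taking $y=q_i$ proves the case $j=0$. We continue by induction on $j$, for all shapes at once. Choose $M$ so that every $T^y(M)$ is $M$-cheap for the given shape, and $T_i(M,j-1)$ is $M$-cheap for the shape of its 2-fold merges. Take $m$ from Lemma 3.4. By Lemma 2.1 it suffices to serve inputs with $T_i(m,j)<R/M$.

Run out $T_i(M,j-1)$, and suppose that this terminates after reading $\sigma$. Apply Lemma 3.4, with radius $\rho$, to the marks of all teams for $\sigma$ that qualify for $T_i(m,j)$ and have length below $R/M$.

In case (b), take the 2-fold merge of the $M$ subteams. It has length below $R$ and satisfies (T1). A merged track arising from marks $p,p'$ contains the ball of radius $\rho$ about their midpoint. By the parallelogram law,
$$\Big\|\frac{p+p'}2-q_i\Big\|^2=\frac{\|p-q_i\|^2+\|p'-q_i\|^2}2-\frac{\|p-p'\|^2}4\le\frac{(j-1)\rho^2}4.$$
So $T_i(M,j-1)<R$ on $\sigma$, a contradiction.

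Thus (a) holds, with a set $Y$ that depends only on $\sigma$. A qualifying team for the whole input restricts to one for $\sigma$. It therefore has a subteam of size $M$ whose marks are all within $\rho$ of some $y\in Y$. By (T2), $T^y(M)<R$ on the whole input. Now run out the gauges $T^y(M)$, $y\in Y$, in turn. One of these runs lasts to the end of the input, and the total cost is $O(R)$. □

For the rest of the section, fix the shape $(s,\kappa)$ for which we are proving Proposition 2.2.

LEMMA 4.2 (STEP 1). *For all $n$ and $\delta\in(0,1)$, the following holds for every sufficiently large constant $m$. For each $q$ and $r$ there is an online procedure of cost at most $mr$ that starts at $q$. If it terminates after reading $\sigma$, it is back at $q$ with the last request pending, and it outputs a set $Y\subseteq B(q,2r)$ of at most $m$ points with this property.*

*Let $P$ be any team for $\sigma$ of size $m$, depth $2|a|$ and length below $r/m$, whose bodies have rank $a$ in $(q,mr)$ and satisfy $\operatorname{dist}(q,K^+)\le r$. Then for some $y\in Y$, there is a subteam of $P$ of size $n$ in which all tracks satisfy $\operatorname{dist}(y,K(1)^+)\le\delta r$.*

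PROOF. Put
$$\nu=\lceil(80/\delta+3)^\Delta\rceil,\qquad h=\nu^k+1,\qquad\rho=\gamma\delta r/16.$$
Let $j_i=\lceil(64/(\gamma\delta))^2\rceil$ if $X_i$ is a Hilbert space, so that $4r^2\le j_i\rho^2/4\le9r^2$. Let $j_i=0$ otherwise. Choose $m_0\ge3$ that works in Lemma 4.1 for all live $i$, for these $j_i$ and for the shape of $h$-fold merges.

The procedure runs out $T_i(m_0,j_i)$ in the cell $(q,m_0r)$ for each live $i$ in turn. If no coordinate is live, it reads one request and stops.

Choose $M\ge n$ so that every $k$-coloring of the $(h+s)$-subsets of $[M]$ has a monochromatic $m_0$-subset. Let $m$ be large enough for Lemma 3.4 and for the stated bounds on the cost and on $|Y|$. Require also $m\ge\max(m_0,3M)$ and $3r/m\le\rho$.

Mark each track of each team $P$ as in the statement with a point $p\in K(1)^+\cap B(q,2r)$. Choose $p_i=q_i$ in the coordinates that are not live. Then $\operatorname{dist}(p,K(t)^+)<\rho$ for all $t$. Apply Lemma 3.4 to these marks with radius $\delta r$. Case (a) is the desired conclusion.

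Suppose that (b) holds, with subteams $P_1,\dots,P_M$. Form the $h$-fold merge of $P_1^+,\dots,P_M^+$. It has depth $2|a|+1$ and length below $3Mr/m\le r$. Each of its tracks comes with $h$ marks that are pairwise more than $\delta r$ apart.

In some coordinate $i$, there are $\nu+1$ of these marks that are pairwise more than $\delta r/2$ apart. Otherwise the marks would be covered by $\nu^k<h$ balls of radius $\delta r/2$ in $X$. This coordinate is live. Pass to a subteam of size $m_0$ on which $i$ is the same for all tracks.

At every time, the $i$-th factor of each body contains $\nu+1$ points with pairwise distances in $(\delta r/4,\,5r]$. We apply Lemma 3.1(ii) to any basic set $C$ that contains this factor.

- If $X_i$ is a Hilbert space, then $C^+\supseteq C+B(0,2\rho)$. Add $B(0,2\rho)$ to all the $i$-th factors. For any one of its marks $p$, a track then contains $B(p_i,\rho)$ in this coordinate at all times.
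- Otherwise $C=X_i$. Replace all the $i$-th factors by $X_i$, and use the mark $q_i$.

The result is a team of depth $2|a|+2\le2|a^i|$ and length below $r$. It satisfies (T1) and (T2) in $(q,m_0r)$. This contradicts the fact that $T_i(m_0,j_i)$ was run out. □

### 4.2 Changing scale

Write $N=N_a$. Call a gauge $f$ *$m$-easy in $Z$* if $f+N(m;Z)$ is $m$-cheap in $Z$. Our goal is to show that the zero gauge is $O(1)$-easy.

Easiness persists when $m$ or $f$ is increased. Also, since $N(\lceil m/\eta\rceil;(q,r))\ge N(m;(q,\eta r))$, Lemma 2.1 gives:
$$\text{a gauge that is $O(1)$-easy in }(q,\eta r)\text{ is $O(1)$-easy in }(q,r).\tag{2}$$

We now define witnesses. For $0\le b\le L-|a|$, let $(s_b,\kappa_b)$ be the shape obtained from $(s,\kappa)$ by $b$ successive 2-fold merges. Let $Z'=(q',r')\preceq Z=(q^*,R)$. Define $W_b(n;Z',Z)$ as the least length of a team of size $n$, shape $(s_b,\kappa_b)$ and depth $2(|a|+b)$ with the following property. Each track has a vector $a'$ with $|a'|=|a|+b$ and a coordinate $i$ such that, at all times,
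$$K\text{ has rank }a'\text{ in }Z',\qquad\operatorname{dist}(q'_i,K_i^+)>r',\qquad\operatorname{dist}(q^*,K^+)\le R.$$

The next lemma says that an algorithm may assume that a witness is present.

LEMMA 4.3 (STEP 2). *Let $0\le b\le L-|a|$. For all $n$ and $m'$ there is a constant $m$ such that the following holds for every gauge $f$ and every cell $Z$. If $f+W_b(n;Z',Z)$ is $m'$-easy in $Z'$ for every $Z'\preceq Z$, then $f$ is $m$-easy in $Z$.*

PROOF. **(for $b=0$)** We may assume $n\ge s$ and $m'\ge\kappa$. Let $m_1\ge100m'$ be a constant given by Lemma 4.2 for subteams of size $m'$ and $\delta=1/(32m')$. Put $\lambda=1/m_1$. Choose $m\ge110m_1$ so that every 2-coloring of the $s$-subsets of $[m]$ has a monochromatic set of size $\max(n,m_1)$.

Let $Z=(q^*,R)$ and $r_0=R/m$. By Lemma 2.1 it suffices to serve inputs with $f+N(m;Z)<\lambda r_0$. For the analysis, fix a team $P=(K_J)$ that qualifies for $N(m;Z)$ and satisfies
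$$f+\operatorname{length}(P)<\lambda r_0\quad\text{on the input}.\tag{3}$$

*The algorithm.* It works in phases. Each phase has a state $(q,r)$, initially $(q^*,r_0)$.

1. Run the procedure of Lemma 4.2 for $q$ and $r$, obtaining $Y$.
2. For each $y\in Y$, put $Z_y=(y,r/16)$ and run out the gauge
$$g_y=f+W_0(n;Z_y,Z)+N(m';Z_y)$$
in $Z_y$. Then return to $q$.
3. Let $\tau$ be the word read in this phase. If $N(m';Z_y)<\lambda r$ on $\tau$ for some $y\in Y$, then *descend*: move to $y$, serve the pending request by a round trip, and start the next phase at the next request in state $(y,r/2)$. Otherwise *ascend*: start the next phase at the pending request in state $(q,2r)$.

We verify below that $(q,m_1r)\preceq Z$ in every phase. It follows that $Z_y\preceq Z$, so $g_y$ is $m'$-cheap by hypothesis.

In a descent, some body $K$ of a team qualifying for $N(m';Z_y)$ lies in an arm of $S^{(2|a|)}$, where $S$ is the pending request. Since $K^+\subseteq S^\varepsilon$, the round trip costs at most $r$. Thus each phase costs $O(r)$, and it remains to bound the sum of the scales.

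*Quiet phases.* Define
$$\varphi(q,t)=\max_{U\subseteq[m],\,|U|=n}\ \ \min_{J\subseteq U,\,|J|=s}\operatorname{dist}(q,K_J(t)^+).$$
This function is 1-Lipschitz in $q$. Call a completed phase *quiet* if $f+\operatorname{length}(P)<\lambda r$ on its word $\tau$. Consider a quiet phase that ends at time $t$. By (1), distances to the factors of each $K_J^+$ vary by less than $3\lambda r\le r/(32m')$ during the phase.

*If $\varphi(q,t)\le r/2$, the algorithm descends.* Color $J$ according to whether $\operatorname{dist}(q,K_J(t)^+)>r/2$. No $n$-subset has all its $s$-subsets in this color. So there is a subteam of size $m_1$ with $\operatorname{dist}(q,K^+)\le r$ throughout the phase. It has rank $a$ in $(q,m_1r)$, and its length in the phase is below $r/m_1$. Lemma 4.2 gives $y\in Y$ and a subteam of size $m'$ with $\operatorname{dist}(y,K^+)\le r/(32m')$ at the first request. These distances stay at most $r/(16m')$ throughout the phase. Hence $N(m';Z_y)<\lambda r$ on $\tau$.

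*If the algorithm descends to $y$, then $\varphi(y,t)\le r/8$.* Otherwise some subteam of size $n$ has $\operatorname{dist}(y,K_J(t)^+)>r/8$ for all its tracks. Each of these tracks has a coordinate in which the distance exceeds $r/16$ throughout the phase. So the subteam qualifies for $W_0(n;Z_y,Z)$, and $g_y(\tau)<2\lambda r<r/16$. But $g_y$ was run out on a subword of $\tau$, a contradiction.

*The potential.* Let $\Psi=\max\{r,\ 8\varphi(q,t)-r\}$, where $t$ is the current time. Initially $\Psi\le7r_0$. It changes as follows.

- The passage of time increases $\Psi$ by at most $24\operatorname{length}(P)\le r_0$ in total.
- A quiet ascent has $\varphi>r/2$. It changes $\Psi$ from $8\varphi-r$ to $8\varphi-2r$.
- A quiet descent changes $\Psi$ from at least $r$ to $r/2$.
- Any other ascent or descent increases $\Psi$ by at most $17r$, since $q$ moves by at most $2r$.

By (3) and the gauge inequality, the scales of the completed phases that are not quiet sum to less than $r_0$. Since $\Psi\ge0$, the scales of the quiet phases sum to at most $2(7+1+17)r_0$. So the scales of all completed phases sum to at most $51r_0$.

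This estimate applies to every initial sequence of phases. The next phase therefore has $r\le102r_0$ and $\|q-q^*\|\le102r_0$. This gives $(q,m_1r)\preceq Z$ by induction on the phases.

Each descent consumes a request, and the bound on $r$ excludes an infinite run of ascents. So all requests are served, at total cost $O(r_0)$. □

### 4.3 Raising the rank of a witness

PROOF. **(of Lemma 4.3, from $b$ to $b+1$)** Let $n,m',f$ and $Z=(q^*,R)$ satisfy the hypothesis for $b+1$. Choose $m_0\ge\max(n,s_{b+1})$ that works in Proposition 2.2 for the shape $(s_{b+1},\kappa_{b+1})$ and for all ranks $a'$ with $|a'|=|a|+b+1$. Choose $M$ so that every coloring of the $s_{b+1}$-subsets of $[M]$ with $(\Delta+2)^k+1$ colors has a monochromatic $m_0$-subset.

A *chain* is a sequence of cells $Z_l=(q_l,r_l)$, $l=1,\dots,j$, such that $Z_l\preceq\hat Z_{l-1}$. Here $\hat Z_0=Z_0=Z$, and $\hat Z_l=(q_l,\eta r_l)$ for $l\ge1$. For a chain, put
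$$f_j=f+\sum_{l=1}^jW_b(M;Z_l,\hat Z_{l-1}).$$
We show, for $j=M,M-1,\dots,0$, that $f_j$ is $O(1)$-easy in $Z_j$ for every chain of length $j$. The case $j=0$ is the lemma.

To pass from $j$ to $j-1$, apply the lemma for $b$ to the gauge $f_{j-1}$ and the cell $\hat Z_{j-1}$. Then use (2) if $j>1$. It remains to treat $j=M$.

Write $Z_M=(q,r)$, and put $Z'=(q,r/(4m_0))$ and $\delta=1/(36m_0)$. Consider a word on which
$$f_M+N(4m_0m';Z_M)<\delta r.\tag{4}$$
Choose teams $G_1,\dots,G_M$ for the $M$ witness gauges so that (4) still holds with their lengths in place of those gauges. Form the 2-fold merge of $G_1^+,\dots,G_M^+$.

A merged track arises from a track $K$ of $G_l$ and a track $K'$ of $G_{l'}$, where $l<l'$. Since $\hat Z_{l'-1}\preceq\hat Z_l$, we have at all times
$$\operatorname{dist}(q_l,K'^+)\le\|q_l-q_{l'-1}\|+\eta r_{l'-1}\le\eta r_l.$$
So Lemma 3.3 applies at all times, in the cell $Z_l$, with the vector and the coordinate that belong to $K$. Replace each merged body $H$ by $H^*$. The ball that is added, if any, is the same all along the track.

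By Lemmas 3.2 and 3.3, the result is a team $G$ of shape $(s_{b+1},\kappa_{b+1})$ and depth $2(|a|+b+1)$. Its length is at most $3\sum_l\operatorname{length}(G_l)<3\delta r$. Each track has a fixed rank $a'$, with $|a'|=|a|+b+1$, in $\hat Z_l$ and hence in $Z_M$. Since $\hat Z_l\preceq Z$, its bodies are within distance $R$ of $q^*$. By (1), the distances from the coordinates of $q$ to its expanded factors vary by less than $9\delta r=r/(4m_0)$.

Color a track of $G$ "far" if its first expanded body is at distance more than $r/(2m_0)$ from $q$. Otherwise color it by its vector $a'$. Take a monochromatic subteam of size $m_0$.

- If its color is a vector $a'$, then its expanded bodies stay within $r/m_0$ of $q$. Hence $N_{a'}(m_0;Z_M)<r$, for the shape $(s_{b+1},\kappa_{b+1})$. This gauge is $m_0$-cheap in $Z_M$.
- If its color is "far", then each track has a coordinate in which the distance stays above $r/(4m_0)$. So any subteam of size $n$ qualifies for $W_{b+1}(n;Z',Z)$. Since $N(m';Z')\le N(4m_0m';Z_M)$, we get
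$$f+W_{b+1}(n;Z',Z)+N(m';Z')<3\delta r<r/(4m_0).$$
This gauge is $m'$-cheap in $Z'$ by hypothesis.

Every word satisfying (4) thus falls under one of a bounded number of cheap gauges. By Lemma 2.1, $f_M$ is $O(1)$-easy in $Z_M$. □

PROOF. **(of Proposition 2.2)** Take $b=L-|a|$, $n=s_b$ and $f=0$. A vector $a'$ with $|a'|=L$ has no live coordinate, so a body of rank $a'$ in $(q',r')$ contains $q'$. Hence no team qualifies for $W_b(n;Z',Z)$. This gauge is identically $\infty$, and so it is vacuously easy. By Lemma 4.3 the zero gauge is $m$-easy in every cell, for a constant $m$. This is the assertion for rank $a$, and it completes the induction. □

## 5. CONCLUSIONS AND FUTURE WORK

We have shown that an arbitrarily small expansion makes unions of convex sets chaseable, with a ratio that depends only on their number, their intrinsic dimension and the expansion. This gives online $k$-center, $k$-median and $k$-means clustering of flats with no dependence on the ambient dimension.

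The true growth of $c(k,\Delta,\varepsilon)$ is open. In particular, we do not know whether it is polynomial in $1/\varepsilon$ for fixed $k$ and $\Delta$. It would also be of interest to obtain small running time and memory per request, and to determine which norms admit positive radii with slack $1+\varepsilon$.

## REFERENCES

ARGUE, C. J., GUPTA, A., AND GURUGANESH, G. 2020. Dimension-free bounds for chasing convex functions. In *Proc. COLT*.

ARGUE, C. J., GUPTA, A., TANG, Z., AND GURUGANESH, G. 2021. Chasing convex bodies with linear competitive ratio. *J. ACM 68*.

ARXIV:2612.37671. Generalized $k$-server is competitive on arbitrary metrics. Preprint.

ARXIV:2612.40044. A competitive algorithm for generalized $k$-server. Preprint.

BĂDOIU, M., HAR-PELED, S., AND INDYK, P. 2002. Approximate clustering via core-sets. In *Proc. STOC*, 250–257.

BIENKOWSKI, M., BYRKA, J., CHROBAK, M., COESTER, C., JEŻ, Ł., AND KOUTSOUPIAS, E. 2019. Better bounds for online line chasing. In *Proc. MFCS*.

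BUBECK, S., LEE, Y. T., LI, Y., AND SELLKE, M. 2019. Competitively chasing convex bodies. In *Proc. STOC*.

BUBECK, S., RABANI, Y., AND SELLKE, M. 2021. Online multiserver convex chasing and optimization. In *Proc. SODA*. arXiv:2004.07346.

COESTER, C., HUANG, Y., AND MITZENMACHER, M. 2026. Competitive online clustering with movement cost. arXiv:2610.22824.

FAGHFOOR MAGHREBI AND ZHANG. 2026. Weighted $k$-server beyond uniform metrics. arXiv:2612.29915.

FIAT, A., RABANI, Y., AND RAVID, Y. 1994. Competitive $k$-server algorithms. *J. Comput. Syst. Sci. 48*, 410–428.

FRIEDMAN, J. AND LINIAL, N. 1993. On convex body chasing. *Discrete Comput. Geom. 9*, 293–321.

GAO, J., LANGBERG, M., AND SCHULMAN, L. J. 2008. Analysis of incomplete data and an intrinsic-dimension Helly theorem. *Discrete Comput. Geom. 40*, 537–560.

GAO, J., LANGBERG, M., AND SCHULMAN, L. J. 2010. Clustering lines in high-dimensional space: Classification of incomplete data. *ACM Trans. Algorithms 7*.

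KOUTSOUPIAS, E. AND TAYLOR, D. S. 2004. The CNN problem and other $k$-server variants. *Theoret. Comput. Sci. 324*, 347–359.

LANGBERG, M. AND SCHULMAN, L. J. 2009. Contraction and expansion of convex sets. *Discrete Comput. Geom. 42*, 594–614.

RAMSEY, F. P. 1930. On a problem of formal logic. *Proc. London Math. Soc. 30*, 264–286.

SELLKE, M. 2020. Chasing convex bodies optimally. In *Proc. SODA*.

SITTERS, R. 2014. The generalized work function algorithm is competitive for the generalized 2-server problem. *SIAM J. Comput. 43*, 96–125.

SITTERS, R. AND STOUGIE, L. 2006. The generalized two-server problem. *J. ACM 53*, 437–458.

## Appendix

### A. PROOF OF CLAIMS

PROOF. **(of Lemma 1.3)** The requests are an adaptive form of the sawtooth example in [Gao et al. 2010]. Suppose that the algorithm is at $(x,y)$. Put $u=(x+y)/2$ and
$$I=[0,1]\cap(-\infty,u-2\varepsilon],\qquad J=[0,1]\cap[u+2\varepsilon,\infty).$$
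At least one of these intervals is nonempty. If $x\ge y$, request $(I\times\mathbb R)\cup(\mathbb R\times J)$. Otherwise request $(J\times\mathbb R)\cup(\mathbb R\times I)$. An empty arm is omitted. Expansion moves each endpoint by at most $\varepsilon$, so the algorithm pays at least $\varepsilon$ per request.

An offline player chooses $z\in[0,1]$ uniformly and waits at $(z,z)$. This point misses a request only if $|z-u|<2\varepsilon$, which has probability at most $4\varepsilon$. A round trip of length at most $8\varepsilon$ then serves the request. So $n$ requests have $\mathrm{OPT}\le32\varepsilon^2n+O(1)$. Let $n\to\infty$. □

PROOF. **(of Lemma 3.1)** Both claims are immediate if $C=X_i$. So let $C=D+B(0,u)$.

(i) Since $D-D$ has dimension at most $\Delta$, we have $u>0$, and so $X_i$ is a Hilbert space. The subspace $U$ contains a vector of norm $\rho$ orthogonal to $D-D$. This vector lies in $C-C=(D-D)+B(0,2u)$, so $2u\ge\rho$.

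(ii) Suppose that $u<\rho/4$. Replace each point by a point of $D$ within distance $u$. The new pairwise distances lie in $(\rho/2,(\theta+1/2)\rho]$. In the affine hull of $D$, the balls of radius $\rho/4$ about these points are disjoint and lie in a ball of radius $(\theta+3/4)\rho$. Comparing volumes shows that there are at most $(4\theta+3)^\Delta$ points, a contradiction. Hence $u\ge\rho/4$ and $C-C\supseteq B(0,\rho/2)$. A positive $u$ is allowed only in a Hilbert space. □

### B. ONLINE $k$-MEDIAN AND $k$-MEANS FOR FLATS

The reduction adapts the random forwarding of requests in [Bubeck et al. 2021].

PROOF. **(of Corollary 1.4)** We follow the algorithm $\mathcal A$ of Theorem 1.1 with $\varepsilon=1/2$. Let $c$ be its ratio. When $(F,w)$ arrives, let $z$ be the distance from $F$ to the nearest center of $\mathcal A$. If $z=0$, do nothing. Otherwise forward the request $(F,z/2)$ to $\mathcal A$ with probability $\pi=\min(1,wz^{p-1})$.

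If the request is forwarded, then $\mathcal A$ moves at least $z/4$ and has a center within $3z/4$ of $F$. Move that center onto $F$, and return it afterwards. This costs at most six times the move of $\mathcal A$, and the service cost is zero.

If the request is not forwarded, then $\pi<1$ and we pay $wz^p=\pi z$. This is at most four times the expected move of $\mathcal A$ on this request. Our expected total cost is therefore at most $11\,\mathbb E[\operatorname{cost}(\mathcal A)]$.

Now fix an offline solution, and let $z'$ be its distance from $F$ when it serves this request. It satisfies the forwarded request if $z'\le z/2$. Otherwise it can do so by a round trip of length at most $2z'$, whose expected cost is at most $2z'wz^{p-1}\le2^pw(z')^p$. The expected optimum of the forwarded sequence is thus at most $2^p$ times the cost of the offline solution. The competitive ratio is at most $11\cdot2^pc$. □
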